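# HOW MANY HIDDEN UNITS ARE NEEDED FOR $L_p$ APPROXIMATION ON LARGE CUBES, AND WHEN THE ACTIVATION FUNCTION MATTERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Stinchcombe and White [18] proved that single hidden layer networks are dense in $L_p$ on every cube whenever the activation function lies in $L_1\cap L_p$ and has nonzero integral. We determine the cost of enlarging the cube. Fix $r\ge2$ inputs, $1\le p<\infty$, any target $f\in L_p(\mathbb R^r)$ and any tolerance $0<\varepsilon<\|f\|_p$. As $L\to\infty$, error $\varepsilon$ on $[-L,L]^r$ requires at least a constant times $L^\gamma$ hidden units, whatever the weights and the Borel activation function. Here $\gamma=r-1$ for $p\le2$, $\gamma=2r/p-1$ for $2\le p\le r$, and $\gamma=(r-1)/(p-1)$ for $p\ge r$. For $p\ge2$, every activation function in the Stinchcombe–White class attains this order. For $p<2$ the Fejér density attains it, but every piecewise polynomial activation function with finitely many pieces needs a higher power of $L$. Within their class, therefore, the order of growth is independent of the activation function exactly when $p\ge2$.

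## 1. INTRODUCTION

Stinchcombe and White [18] (SW) showed that an activation function $G\in L_1\cap L_p$ with nonzero integral yields a universal approximator, and concluded that the number of hidden units matters more than their shape. With one input, their Lemma 3.3 gives approximation in $L_p$ of the whole line. With $r\ge2$ inputs, their Theorem 2.1 is only local: its proof loses a factor of order $L^{(r-1)/p}$ on the cube $[-L,L]^r$.

Some loss is to be expected. Chui, Li and Mhaskar [2] showed that one layer of threshold units cannot give localized approximation. Wang and Qu [19] showed that one layer of the usual units represents no nonzero $L_p$ function on the plane. In contrast, van Nuland [11] obtained uniform approximation on all of $\mathbb R^r$ for continuous targets vanishing at infinity. These results do not say how fast a network must grow to maintain a fixed $L_p$ error as the cube grows, or whether the answer depends on $G$. We find the least possible order of growth for every nonzero target, and show that all the activation functions of SW achieve it if and only if $p\ge2$.

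The closest quantitative results concern a fixed ball. There, about $n^{r-1}$ ridge functions are needed to resolve details of size $1/n$. See Logan [9] for $L_2$ in the plane, Oskolkov [12] and Konovalov, Leviatan and Maiorov [7] for radial targets in $L_2$, and Maiorov [10] and Geuchen et al. [4] for worst cases over Sobolev classes. Our exponent $r-1$ for $p\le2$ extends this principle to every individual target. Lower bounds for particular activation functions, such as those of Siegel and Xu [17] and Wang [20], also concern worst cases over classes on a fixed domain. The main additions here are the two smaller exponents for $p>2$, their attainment by every activation function of SW, and the separation between activation functions for each target when $p<2$.

Section 2 states and discusses the results, and Section 3 proves them.

## 2. MAIN RESULTS

Throughout we fix
$$r\ge2,\qquad 1\le p<\infty,\qquad f\in L_p(\mathbb R^r)\ \text{real},\qquad 0<\varepsilon<\|f\|_p .$$
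As in SW, for Borel $G:\mathbb R\to\mathbb R$ the class $\Sigma^r(G)$ consists of the networks
$$g(x)=\sum_{j=1}^q\beta_jG(w_j\cdot x+b_j),\qquad w_j\in\mathbb R^r\setminus\{0\},\quad \beta_j,b_j\in\mathbb R .$$
Let $\mathcal G_p$ be the set of Borel $G\in L_1(\mathbb R)\cap L_p(\mathbb R)$ with $\int G\neq0$.

Let $Q_G(L)$ be the least $q$ for which some such $g$ satisfies
$$\|(f-g)1_{[-L,L]^r}\|_p\le\varepsilon ,$$
with $Q_G(L)=\infty$ if there is none. Define $Q_*(L)$ in the same way using *ridge sums* $\sum_{j=1}^q g_j(\theta_j\cdot x)$, where the $\theta_j$ are unit vectors and the $g_j:\mathbb R\to\mathbb R$ are arbitrary Borel functions. Each unit may then have its own activation function, chosen with knowledge of $f$ and $L$. Clearly $Q_*\le Q_G$. Put
$$\gamma=\gamma(p)=\begin{cases}r-1,&1\le p\le2,\\ 2r/p-1,&2\le p\le r,\\ (r-1)/(p-1),&r\le p<\infty.\end{cases}$$
For $p\ge2$, $\gamma$ is the larger of the last two expressions. Positive constants $c,C$ may depend on $r,p,f,\varepsilon$ and, where it appears, on $G$. They never depend on $L$ or on the network.

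**THEOREM 2.1:** $Q_*(L)\ge cL^\gamma$ for all sufficiently large $L$. □

Thus the local conclusion of SW cannot be made global for any nonzero target in $L_p(\mathbb R^r)$. Even a one percent improvement on the zero network takes at least order $L^\gamma$ units. The next result shows that the bound is sharp, with no logarithmic loss.

**THEOREM 2.2:** The following hold for all sufficiently large $L$.

(a) If $p\ge2$ and $G\in\mathcal G_p$, then $Q_G(L)\le CL^\gamma$.

(b) If $p<2$ and $G(t)=(1-\cos t)/(\pi t^2)$ is the Fejér density, then $Q_G(L)\le CL^{\gamma}$.

(c) If $p<2$ and $G\in\mathcal G_2$, then $Q_G(L)\le CL^{2r/p-1}$. □

Parts (a) and (c) extend to bounded monotone sigmoids and to the rectifier $\max(t,0)$, because a first or second difference of these belongs to every $\mathcal G_p$.

The exponents have an informal explanation. Build a bump from $q$ slabs of unit width and height $1/q$. If the slabs rarely overlap, the $p$th power of the error is about $q^{1-p}L^{r-1}$. If they overlap and cancel like independent errors, it is about $L^r(qL)^{-p/2}$. Almost complete cancellation becomes possible when $q$ is of order $L^{r-1}$. Only this last mechanism makes demands on the shape of the units, and it is the one needed for $p<2$.

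**THEOREM 2.3:** Let $p<2$. Suppose that finitely many points divide $\mathbb R$ into intervals on each of which $G$ is a polynomial of degree at most $k$. Then for all sufficiently large $L$,
$$Q_G(L)\ge L^{r-1+\kappa},\qquad \kappa=\frac{2-p}{4p(r+k+1)} .\qquad\square$$

This covers threshold units, rectifiers, and the uniform and triangular densities, with unrestricted weights. The triangular and Fejér densities are continuous and belong to every $\mathcal G_p$. The three theorems therefore give the following.

**COROLLARY 2.4:** The ratio $Q_{G_1}(L)/Q_{G_2}(L)$ stays bounded as $L\to\infty$ for all $G_1,G_2\in\mathcal G_p$ if and only if $p\ge2$. For $p<2$, it grows at least like a positive power of $L$ for a pair of continuous probability densities. □

By rescaling, $Q_G(L)$ is also the number of units needed to approximate $f(Lx)$ on the fixed cube $[-1,1]^r$ with error $(\varepsilon/\|f\|_p)\|f(L\,\cdot)\|_p$. When $f$ is an indicator function, as in the pattern recognition example of SW, this is the cost of recognizing a pattern of size $1/L$. For another example, $f(x)=e^{-|x|^2/2}$ is a single Gaussian potential unit of Lee and Kil [8]. For $p\ge2$, replacing it by the rank one Gaussian units discussed by SW takes exactly order $L^\gamma$ units.

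We do not determine the exact exponent in Theorem 2.3, or the order of $Q_G$ for Gaussian $G$ when $p<2$.

## 3. MATHEMATICAL PROOFS

Let $B_L$ be the closed ball of radius $L$ about the origin. Since $B_L\subset[-L,L]^r\subset B_{\sqrt rL}$, we may work with balls. Let $p'$ be the exponent conjugate to $p$. Let $S$ be the unit sphere, $\sigma$ its uniform probability measure, and $\Pi_n$ the complex polynomials of degree at most $n$ restricted to $S$. The dimension of $\Pi_n$ is of exact order $n^{r-1}$.

A function $v$ on $S\times\mathbb R$ is *even* if $v(-\theta,-t)=v(\theta,t)$. It *vanishes to order $d$* at a point if $\partial_t^iv=0$ there for $0\le i<d$. We write $\hat h(\xi)=\int h(x)e^{-i\xi\cdot x}dx$, and $\hat v(\theta,s)$ for the transform in $t$ alone.

If $\hat h\in C_c^\infty(\mathbb R^r)$, Fourier inversion in polar coordinates gives, with a constant $c_r>0$,
$$h(x)=\int_S\psi^h_\theta(\theta\cdot x)\,d\sigma(\theta),\qquad \psi_\theta^h(t)=c_r\int_{\mathbb R}|s|^{r-1}\hat h(s\theta)e^{ist}ds. \tag{1}$$
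The second derivative of $|s|^{r-1}\hat h(s\theta)$ is a measure of uniformly bounded mass, so
$$|\psi_\theta^h(t)|\le C_h(1+|t|)^{-2}. \tag{2}$$

The Radon transform $Rh(\theta,t)$ is the integral of $h$ over the hyperplane $\theta\cdot x=t$. We use three classical results.

*Range theorem* (Helgason [5, Chapter I, §2]). Let $\Phi$ be smooth and even on $S\times\mathbb R$, and zero for $|t|>\rho$. Suppose that for every $j\ge0$ the moment $\int\Phi(\theta,t)t^jdt$ agrees on $S$ with a homogeneous polynomial of degree $j$. Then $\Phi=Rh$ for a smooth $h$ supported in $B_\rho$, and $\hat h(s\theta)=\hat\Phi(\theta,s)$.

*Wiener's lemma.* If $G\in L_1(\mathbb R)$ and $\hat G$ has no zero on a compact interval, then some $v\in L_1(\mathbb R)$ satisfies $\hat v\hat G=1$ there.

*Rosenthal's inequality* [16]. For $\ell\ge2$ and independent copies $X_j$ of a real random variable $X$ with $E|X|^\ell<\infty$,
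$$E\Big|q^{-1}\sum_{j=1}^qX_j-EX\Big|^\ell\le C_\ell\big[q^{1-\ell}E|X|^\ell+q^{-\ell/2}(EX^2)^{\ell/2}\big].$$

For the lower bounds we construct a function that is orthogonal to the network but correlates with $f$. The use of functions with vanishing projections goes back to Logan [9]. The related fact that ridge sums have their spectra on lines underlies Eldan and Shamir [3].

The first lemma lets us treat arbitrary Borel units. It is a local version of a familiar differencing argument (see Pinkus [15]).

**LEMMA 3.1:** If a ridge sum $F=\sum_{j=1}^qg_j(\theta_j\cdot x)$ with pairwise nonparallel directions is integrable on $B_L$, then each summand is integrable on $B_{L/2}$.

**PROOF:** We may assume $q\ge2$ and consider the first summand. For $j\ge2$ choose $y_j$ with $\theta_j\cdot y_j=0$ and $\theta_1\cdot y_j=1$. Take $\rho>0$ with $\rho\sum|y_j|\le L/2$, and let $a_2,\dots,a_q$ be independent and uniform on $[0,\rho]$. The product $\Delta$ of the difference operators with steps $a_jy_j$ kills all summands but the first, so
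$$\Delta F(x)=\sum_{e\in\{0,1\}^{q-1}}\pm\, g_1\Big(\theta_1\cdot x+\sum_{j\ge2} e_ja_j\Big).$$
Choose $b$ so that $\{t\in[-L,L]:|g_1(t)|>b\}$ has measure less than $2^{-q}\rho$. For $e\ne0$, the density of $\sum e_ja_j$ is at most $1/\rho$. Hence, for each $x\in B_{L/2}$, with probability at least $1/2$ all terms with $e\neq0$ are bounded by $b$. It follows that
$$|g_1(\theta_1\cdot x)|\le2^qb+2E|\Delta F(x)|.$$
The right side is integrable on $B_{L/2}$. □

The next lemma uses the standard trace identity for reproducing kernels. It requires no separation between the points.

**LEMMA 3.2:** Let $n,J,d\ge1$ be integers, let $\tau>0$, and let $z_1,\dots,z_N\in S\times\mathbb R$. There is an even function
$$M(\theta,t)=\sum_{|\nu|<J}M_\nu(\theta)e^{i\nu\tau t},\qquad M_\nu\in\Pi_{2n},$$
such that $0\le M\le1$, the function $1-M$ vanishes to order $d$ at each $z_j$, and
$$\int M_0\,d\sigma\le \frac{2dN}{J\dim\Pi_n}.$$
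In particular, for any $\theta_1,\dots,\theta_q\in S$ there is an even $m\in\Pi_{2n}$ with $0\le m\le1$, $m(\theta_j)=1$ for all $j$, and $\int m\,d\sigma\le Cqn^{1-r}$.

**PROOF:** Let $V$ be spanned by the functions $Y(\theta)e^{i\nu\tau t}$ with $Y\in\Pi_n$ and $0\le\nu<J$. Give it the inner product obtained by averaging over $S$ and one period in $t$. For an orthonormal basis $(e_i)$, the function $\sum|e_i|^2$ does not depend on the basis. It is therefore invariant under rotations of $\theta$ and translations of $t$, and so equals $\dim V$.

The subspace $V_0$ of functions vanishing to order $d$ at all the points $\pm z_j$ has codimension at most $2dN$. Put $\tilde M=(\dim V)^{-1}\sum|e_i|^2$, summing over an orthonormal basis of $V_0^\perp$. Its mean is at most $2dN/\dim V$, and $1-\tilde M$ is the corresponding sum for $V_0$. Take $M(z)=(\tilde M(z)+\tilde M(-z))/2$. The last assertion is the case $J=d=1$. □

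We now fix a test function. Functions with Fourier transform in $C_c^\infty(\mathbb R^r\setminus\{0\})$ are dense in $L_{p'}$ if $p>1$. They are also dense in $C_0(\mathbb R^r)$, which norms $L_1$. By Weierstrass approximation, each such transform is a $C^{r+1}$ limit of polynomials times a fixed radial cutoff, and the inverse transforms then converge in $L_1\cap L_\infty$. We can therefore fix $\varphi$ and $\eta>0$ with
$$\hat\varphi(\xi)=Y(\xi)\chi(|\xi|),\qquad\|\varphi\|_{p'}=1,\qquad \Big|\int f\varphi\Big|-2\eta\|f\|_p>\varepsilon(1+2\eta). \tag{3}$$
Here $Y$ is a polynomial of degree $D$, and $\chi$ is smooth with support in some $[2\delta,\Omega]$, $\delta>0$.

From now on put
$$n=\lfloor c_0L\rfloor,\qquad c_0^{-1}=64(\pi+1/\delta).$$
Write $\operatorname{sinc}s=(\sin s)/s$. Fix an integer $\tau_0\geq1$ such that $\operatorname{sinc}^2(\pi s/\tau)\ge3/4$ whenever $|s|\le\Omega$ and $\tau\ge\tau_0$.

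For a fixed integer $d\ge0$, define a function $u$ and an operator $T$ by
$$\hat u(\theta,s)=(is)^{-d}\hat\varphi(s\theta),\qquad Tv(x)=c_r\int_S\int_{\mathbb R}|s|^{r-1}(is)^d\hat v(\theta,s)e^{is\theta\cdot x}\,ds\,d\sigma(\theta).$$
Then $u$ is a polynomial of degree at most $D$ in $\theta$ whose coefficients are Schwartz functions of $t$. Also $u(-\theta,-t)=(-1)^du(\theta,t)$ and $Tu=\varphi$.

For Schwartz $v$ with this same parity, $(is)^d\hat v(\theta,s)$ is a function of $s\theta\neq0$, and $Tv$ is its inverse Fourier transform. Hence
$$\|Tv\|_2^2=c_r\int_S\int_{\mathbb R}|s|^{r-1+2d}|\hat v(\theta,s)|^2\,ds\,d\sigma(\theta). \tag{4}$$
For an even polynomial $\mu(\theta)$ we have $T(u\mu)(x)=\int\mu(\theta)\psi^\varphi_\theta(\theta\cdot x)\,d\sigma$. By (2) and (4), with norms of $\mu$ taken under $\sigma$,
$$\|T(u\mu)\|_\infty\le C\|\mu\|_1,\quad \|T(u\mu)\|_2\le C\|\mu\|_2,\quad \|T(u\mu)\|_{L_1(B_L)}\le CL^{r-1}\|\mu\|_1. \tag{5}$$

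Call an even function $H(\theta,t)=\sum_{|\nu|\le L}H_\nu(\theta)e^{i\nu\tau t}$ *admissible* if $\tau$ is an integer in $[\tau_0,L]$ and
$$H_0\in\Pi_{6n},\qquad H_\nu\in\Pi_{6n\tau}\ \ (\nu\ne0),\qquad \|H_\nu\|_2\le2\ \ \text{for all }\nu.$$
The next lemma turns such an $H$ into a test function supported inside the ball. Exact support is essential, because we know nothing about the network outside the cube.

**LEMMA 3.3:** The following holds for all sufficiently large $L$. Let $H$ be admissible, and suppose that
$$\|T(u(1-H))\|_{L_{p'}(B_L)}\le\eta .$$
Then there are a smooth compactly supported $U$ on $S\times\mathbb R$ and a smooth $h$ supported in $B_{L/2}$ such that $Rh=\partial_t^d(UH)$, and $\int Fh\ne0$ for every $F$ with $\|f-F\|_{L_p(B_L)}\le\varepsilon$.

**PROOF:** Let
$$I_N(y)=\sum_{i=N}^{2N}\binom{2N}{i}y^i(1-y)^{2N-i}.$$
This polynomial is divisible by $y^N$ and maps $[0,1]$ into itself. On $[3/4,1]$ we have $1-I_N(y)\le(4y(1-y))^N\le(3/4)^N$. Define the even entire function
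$$a(s)=I_{4n}\big(1-\operatorname{sinc}^2(s/\delta)\big)\;I_{4n\tau}\big(\operatorname{sinc}^2(\pi s/\tau)\big).$$
Its exponential type is at most $16n(1/\delta+\pi)\le L/4$. It has a zero of order at least $8n$ at $0$, and of order at least $8n\tau$ at each nonzero multiple of $\tau$.

Markov's inequality for polynomials on $[0,1]$ shows that each derivative of $a$ is bounded on $\mathbb R$ by a power of $L$. The same inequality on $[3/4,1]$ shows that $1-a$ and each of its derivatives are exponentially small in $L$ on $2\delta\le|s|\le\Omega$. These bounds are uniform in $\tau$.

Take an even smooth $\zeta$, supported in $[-1/4,1/4]$ and equal to $1$ near $0$. Put $u_L(\theta,t)=u(\theta,t)\zeta(t/L)$, and define $U$ by $\hat U=a\hat u_L$. By the Paley–Wiener theorem, $U$ is smooth and vanishes for $|t|>L/2$. It has the parity of $u$ and degree at most $D$ in $\theta$. Moreover,
$$\hat U-\hat u=a(\hat u_L-\hat u)+(a-1)\hat u=O(L^{-N}) \tag{6}$$
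in each Schwartz seminorm, for every $N$, uniformly in $\theta$ and $\tau$.

The function $\Phi=\partial_t^d(UH)$ is even, and
$$\hat\Phi(\theta,s)=(is)^d\sum_\nu H_\nu(\theta)\hat U(\theta,s-\nu\tau).$$
For large $L$, the term $\nu=0$ has degree at most $6n+D\le8n$ in $\theta$ and a zero of order at least $8n$ at $s=0$. Every other term has degree at most $8n\tau$ and a zero of order at least $8n\tau$ there.

Consequently $\partial_s^j\hat\Phi(\cdot,0)\in\Pi_j$ for every $j$. The $j$th moment of $\Phi$ thus lies in $\Pi_j$, and it has parity $(-1)^j$. Discarding monomials of the wrong parity and multiplying the others by powers of $|\theta|^2$ makes it homogeneous of degree $j$. The range theorem now gives $h$ supported in $B_{L/2}$ with $Rh=\Phi$, and $h=T(UH)$.

The function $H$ has at most $2L+1$ terms, with frequencies at most $L^2$ and $\|H_\nu\|_1\le2$. So (6) gives $\|h-T(uH)\|_\infty=O(L^{-N})$ for every $N$. Since $T(uH)=\varphi-T(u(1-H))$ and $\varphi$ decays rapidly, $\|h-\varphi\|_{p'}\le2\eta$ for large $L$. By (3),
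$$\Big|\int fh\Big|>\varepsilon\|h\|_{p'}\ge\Big|\int(f-F)h\Big|,$$
and hence $\int Fh\ne0$. □

The upper bounds use two further lemmas. The second combines an integral representation of the kind introduced by Irie and Miyake [6] with Maurey's sampling argument (see Barron [1]).

**LEMMA 3.4:** Let $0\le\omega\in L_1(\mathbb R)$ and $V(x)=\int\omega(\theta\cdot x)\,d\sigma(\theta)$. For $1\le\alpha<r$,
$$\|V\|_{L_\alpha(B_L)}\le C_\alpha\|\omega\|_1L^{r/\alpha-1}.$$

**PROOF:** For $r\ge3$, the density of $\theta\cdot x$ under $\sigma$ is at most $C/|x|$. Thus $V(x)\le C\|\omega\|_1/|x|$, which suffices. For $r=2$, the density at $t$ is $\pi^{-1}(|x|^2-t^2)^{-1/2}1_{\{|t|<|x|\}}$. Its $\alpha$th power has integral at most $C_\alpha L^{2-\alpha}$ over $x\in B_L$, uniformly in $t$. Apply Minkowski's integral inequality. □

**LEMMA 3.5:** Let $2\le\ell<\infty$, let $G\in\mathcal G_\ell$, and let $f_0\ne0$ be real with $\hat f_0\in C_c^\infty$. For all $L\ge1$ and $q\ge1$, some $g\in\Sigma^r(G)$ with $q$ units satisfies
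$$\|g-f_0\|_{L_\ell(B_L)}^\ell\le C\big[q^{1-\ell}L^{r-1}+(L^{\gamma(\ell)}/q)^{\ell/2}\big],$$
where $C$ is independent of $L$ and $q$.

**PROOF:** Suppose $\hat f_0$ is supported in $B_\rho$. Since $\hat G(0)\ne0$, after dilating $G$ we may assume that $\hat G$ has no zero on $[-\rho,\rho]$. Take $v$ from Wiener's lemma. Its real part has the same property, so we take $v$ real.

Put $k_\theta=\psi_\theta^{f_0}*v$, which is real and satisfies $k_\theta*G=\psi_\theta^{f_0}$. By (2), $|k_\theta|\le W$ for some $W\in L_1\cap L_\infty$ independent of $\theta$. By (1),
$$f_0(x)=\iint k_\theta(b)\,G(\theta\cdot x-b)\,db\,d\sigma(\theta).$$
Let $Z=\iint|k_\theta(b)|\,db\,d\sigma$. Draw $(\theta,b)$ with density $|k_\theta(b)|/Z$, and set
$$X(x)=Z\operatorname{sgn}(k_\theta(b))\,G(\theta\cdot x-b).$$
Then $EX(x)=f_0(x)$. Both $EX(x)^2$ and $E|X(x)|^\ell$ are at most $CV(x)$, where $V$ is formed as in Lemma 3.4 from
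$$\omega=W*(G^2+|G|^\ell)\in L_1\cap L_\infty .$$
Let $g$ be the average of $q$ independent copies of $X$. Rosenthal's inequality gives
$$E\|g-f_0\|_{L_\ell(B_L)}^\ell\le Cq^{1-\ell}\|V\|_{L_1(B_L)}+C\big(\|V\|_{L_{\ell/2}(B_L)}/q\big)^{\ell/2}.$$
By Lemma 3.4 the first norm is at most $CL^{r-1}$. If $\ell<2r$, the second is at most $CL^{2r/\ell-1}\le CL^{\gamma(\ell)}$. If $\ell\ge2r$, boundedness of $V$ gives $\int_{B_L}V^{\ell/2}\le C_\alpha L^{r-\alpha}$ for every $1\le\alpha<r$. Taking $\alpha$ near $r$ again bounds the second norm by $CL^{\gamma(\ell)}$. Some realization of $g$ does at least as well as the expectation. □

**PROOF OF THEOREM 2.1:** Let $L$ be large, and let $F$ be a sum of $q$ ridge functions with $\|f-F\|_{L_p(B_L)}\le\varepsilon$. Merge summands with parallel directions. Take $m\in\Pi_{2n}$ from Lemma 3.2 for these directions, and put $d=0$. The function $H=1-m$ is admissible, with $\tau=\tau_0$.

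Let $K=T(um)$. If $\|K\|_{L_{p'}(B_L)}\le\eta$, Lemma 3.3 gives $h$ with $\int Fh\ne0$ and
$$Rh(\theta_j,\cdot)=U(\theta_j,\cdot)\,(1-m(\theta_j))=0\quad\text{for every }j.$$
But then Lemma 3.1 and Fubini's theorem give $\int Fh=0$. Therefore $\|K\|_{L_{p'}(B_L)}>\eta$.

Since $\|m\|_2^2\le\|m\|_1\le CqL^{1-r}$, (5) gives
$$\|K\|_\infty\le CqL^{1-r},\qquad\|K\|_2\le C(qL^{1-r})^{1/2},\qquad\|K\|_{L_1(B_L)}\le Cq .$$
For $p\le2$, interpolation between the first two bounds yields $\eta\le C(qL^{1-r})^{1/p}$.

For $p\ge2$, Hölder's inequality on $B_L$ yields
$$\eta\le CL^{r/2-r/p}\|K\|_2\le C(qL^{1-2r/p})^{1/2},$$
and interpolation between the last two bounds yields
$$\eta\le\|K\|_{L_1(B_L)}^{1-2/p}\|K\|_2^{2/p}\le C(q^{p-1}L^{1-r})^{1/p}.$$
Together these show that $q\ge cL^\gamma$ for every $p$. □

**PROOF OF THEOREM 2.2:** For (a) and (c), choose a real $f_0$ with $\hat f_0\in C_c^\infty$ and $\|f-f_0\|_p<\varepsilon/2$. Part (a) follows from Lemma 3.5 with $\ell=p$ and $q$ a sufficiently large multiple of $L^\gamma$. For (c), Lemma 3.5 with $\ell=2$ and Hölder's inequality give $\|g-f_0\|_{L_p(B_L)}^2\le CL^{2r/p-1}/q$, which suffices.

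For (b) we use cubature on the sphere, as in Petrushev [14]. Here $\hat G(s)=(1-|s|)_+$. Define $\psi$ by
$$\hat\psi(s)=\cos^{2r}(\pi s/2)\times\begin{cases}\big(3\hat G(s/3)-\hat G(s)\big)\sin^{r-1}s,&r\text{ odd},\\ \big(\hat G(s/3)-\hat G(s)\big)\sin^{r-2}s,&r\text{ even}.\end{cases}$$
The trigonometric factors are finite real combinations of cosines, so $\psi\in\Sigma^1(G)$.

Put $P(x)=\int\psi(\theta\cdot x)\,d\sigma(\theta)$. By polar coordinates, $\hat P(\xi)$ is a positive multiple of $|\xi|^{1-r}\hat\psi(|\xi|)$. For $|s|<1$ the two bracketed differences equal $2$ and $2|s|/3$, respectively. Hence $\hat P$ is smooth and nonzero near the origin. At the remaining corners $|s|=1,3$, the cosine factor has zeros of order $2r$. Thus $\hat P\in C_c^{2r}$, so $P\in L_1\cap L_\infty$ and $\int P\neq0$.

Normalized dilates of $P$ form an approximate identity. Approximating convolutions by Riemann sums, as in Park and Sandberg [13], we obtain a finite sum
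$$f_0(x)=\sum_i\beta_iP(a_i(x-y_i)),\qquad a_i>0,\qquad\|f-f_0\|_p<\varepsilon/2 .$$
On the cube, all the arguments $a_i(x-y_i)$ have length at most $\rho=CL$. Let $N=\lceil6e\rho\rceil$. Since $\|\psi^{(j)}\|_\infty\le C3^j$ for all $j$, the Taylor polynomial of degree $N$ approximates $\psi$ on $[-\rho,\rho]$ to within $C2^{-N}$.

By Carathéodory's theorem, some probability measure on $S$ with at most $CN^{r-1}$ atoms agrees with $\sigma$ on $\Pi_N$. Substitute it for $\sigma$ in the definition of $P$. This changes $f_0$ by at most $C2^{-N}$ on the cube and produces a network with at most $CL^{r-1}$ units. The added $L_p$ error is at most $CL^{r/p}2^{-N}$, which tends to zero. □

**PROOF OF THEOREM 2.3:** There may now be too many directions for a test function of the previous kind to annihilate. Instead we annihilate the individual break points, using a correction of high frequency. The correction may be large in $L_2$, but it is spread so thinly that it is small in $L_{p'}$ for $p'>2$.

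Suppose that $L$ is large and that $F\in\Sigma^r(G)$ has $q\le L^{r-1+\kappa}$ units and $\|f-F\|_{L_p(B_L)}\le\varepsilon$. Write $F=\sum_jg_j(\theta_j\cdot x)$. There are at most $Cq$ points $(\theta_j,t)$ with $t$ a break point of $g_j$. Put
$$d=k+1,\qquad J=\tau=\lceil L^\kappa\log L\rceil .$$
Take $M$ from Lemma 3.2 for these points and the parameters $n,J,d,\tau$. Use the last assertion of that lemma, with $n\tau$ in place of $n$, to obtain $m\in\Pi_{2n\tau}$ for the directions $\theta_j$. Both $M_0$ and $m$ take values in $[0,1]$, so
$$\|M_0\|_2^2+\|m\|_2^2\le C/\log L. \tag{7}$$

Let $\bar m$ be the orthogonal projection of $m$ onto $\Pi_{4n}$; it is real and even. Define
$$\begin{aligned}H&=(1-\bar m)(1-M)+(M-M_0)(1-m)\\&=(1-\bar m)(1-M_0)-(M-M_0)(m-\bar m).\end{aligned}$$
The first expression shows that $H$ vanishes to order $d$ at every chosen point. The second gives
$$H_0=(1-\bar m)(1-M_0),\qquad H_\nu=-M_\nu(m-\bar m)\quad(\nu\ne0).$$
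Since $|M_\nu|\le1$, the function $H$ is admissible. Write
$$T(u(1-H))=T(u(1-H_0))+Tv,\qquad v=u\,(M-M_0)(m-\bar m).$$
We show that both terms tend to zero in $L_{p'}$, uniformly over the networks considered.

For the first term, $\|1-H_0\|_2\le\|M_0\|_2+\|m\|_2$. By (5) and (7), this term tends to zero in $L_2$ and in $L_\infty$, and hence in $L_{p'}$.

For the second term, $\hat v(\theta,\cdot)$ is supported in $|s|\le\Lambda:=\tau^2+\Omega$, and
$$|v(\theta,t)|\le C(1+|t|)^{-2}|m(\theta)-\bar m(\theta)|. \tag{8}$$
Since $\|m-\bar m\|_2\le1$, (4) gives
$$\|Tv\|_2\le C\Lambda^{d+(r-1)/2}. \tag{9}$$

We next bound $Tv$ pointwise. Insert in its definition a smooth cutoff in $s/\Lambda$ that equals $1$ on $[-1,1]$. The inner integral becomes the convolution of $v(\theta,\cdot)$ with a kernel bounded by $C\Lambda^{r+d}(1+\Lambda|t|)^{-2}$. By (8) and the Cauchy–Schwarz inequality,
$$|Tv(x)|\le C\Lambda^{r+d-1}\int_S\frac{|m-\bar m|}{(1+|\theta\cdot x|)^{2}}\,d\sigma\le C\Lambda^{r+d-1}|x|^{-1/2}. \tag{10}$$
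The last step uses $\sigma\{|\theta\cdot x|\le t\}\le Ct/|x|$.

Near the origin there is cancellation. For each $s$, the function $\hat v(\cdot,s)$ is $m-\bar m$ times an element of $\Pi_{2n+D}$. Because $m-\bar m$ is orthogonal to $\Pi_{4n}$, it follows that $\hat v(\cdot,s)$ is orthogonal to $\Pi_n$ once $n\ge D$. If $|x|\le n/(2e\Lambda)$ and $|s|\le\Lambda$, then $e^{is\theta\cdot x}$ differs by at most $2^{-n}$ from its Taylor polynomial of degree $n$ in $\theta$. For such $x$, therefore,
$$|Tv(x)|\le C\Lambda^{r+d}2^{-n}.$$
Using (10) for all other $x$, we obtain
$$\|Tv\|_\infty\le C\Lambda^{r+d-1/2}L^{-1/2}. \tag{11}$$

Now $\Lambda\le CL^{2\kappa}\log^2L$ and $1/p-1/2=2\kappa(r+d)$. Interpolation between (9) and (11) gives
$$\|Tv\|_{p'}\le C\Lambda^{r+d-1/2}L^{-(1/p-1/2)}\le CL^{-\kappa}(\log L)^{2(r+d)}\longrightarrow0 .$$

For large $L$, Lemma 3.3 therefore supplies $U$ and $h$ with $\int Fh\ne0$. On the other hand, for each unit,
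$$\int g_j(\theta_j\cdot x)h(x)\,dx=\int g_j(t)\,\partial_t^d(UH)(\theta_j,t)\,dt=0 .$$
To see this, integrate by parts $d$ times on each polynomial piece of $g_j$. The boundary terms vanish because $UH$ has compact support and vanishes to order $d$ at the break points. The remaining integrals vanish because $d>k$. Summing over $j$ gives $\int Fh=0$, a contradiction. □

## REFERENCES

[1] A.R. Barron, "Universal Approximation Bounds for Superpositions of a Sigmoidal Function," *IEEE Transactions on Information Theory* 39, pp. 930–945, 1993.

[2] C.K. Chui, X. Li and H.N. Mhaskar, "Neural Networks for Localized Approximation," *Mathematics of Computation* 63, pp. 607–623, 1994.

[3] R. Eldan and O. Shamir, "The Power of Depth for Feedforward Neural Networks," in *Conference on Learning Theory*, 2016.

[4] P. Geuchen, P. Salanevich, O. Schavemaker and F. Voigtlaender, "On Best Approximation by Multivariate Ridge Functions with Applications to Generalized Translation Networks," arXiv:2412.08453, 2024.

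[5] S. Helgason, *The Radon Transform*, 2nd ed. Boston: Birkhäuser, 1999.

[6] B. Irie and S. Miyake, "Capabilities of Three-Layered Perceptrons," in *IEEE International Conference on Neural Networks*, pp. I-641–I-648, 1988.

[7] V.N. Konovalov, D. Leviatan and V.E. Maiorov, "Approximation by Polynomials and Ridge Functions of Classes of s-Monotone Radial Functions," *Journal of Approximation Theory* 152, pp. 20–51, 2008.

[8] S. Lee and R.M. Kil, "Multi-layer Feedforward Potential Function Network," in *IEEE International Conference on Neural Networks*, pp. I-161–I-171, 1988.

[9] B.F. Logan, "The Uncertainty Principle in Reconstructing Functions from Projections," *Duke Mathematical Journal* 42, pp. 661–706, 1975.

[10] V.E. Maiorov, "On Best Approximation by Ridge Functions," *Journal of Approximation Theory* 99, pp. 68–94, 1999.

[11] T.D.H. van Nuland, "Noncompact Uniform Universal Approximation," *Neural Networks* 173, 106181, 2024.

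[12] K.I. Oskolkov, "Ridge Approximation, Chebyshev–Fourier Analysis and Optimal Quadrature Formulas," *Proceedings of the Steklov Institute of Mathematics* 219, pp. 265–280, 1997.

[13] J. Park and I.W. Sandberg, "Universal Approximation Using Radial-Basis-Function Networks," *Neural Computation* 3, pp. 246–257, 1991.

[14] P.P. Petrushev, "Approximation by Ridge Functions and Neural Networks," *SIAM Journal on Mathematical Analysis* 30, pp. 155–189, 1998.

[15] A. Pinkus, *Ridge Functions*. Cambridge: Cambridge University Press, 2015.

[16] H.P. Rosenthal, "On the Subspaces of $L^p$ ($p>2$) Spanned by Sequences of Independent Random Variables," *Israel Journal of Mathematics* 8, pp. 273–303, 1970.

[17] J.W. Siegel and J. Xu, "Sharp Lower Bounds on the Approximation Rate of Shallow Neural Networks," arXiv:2106.14997, 2021.

[18] M. Stinchcombe and H. White, "Universal Approximation Using Feedforward Networks with Non-Sigmoid Hidden Layer Activation Functions," in *International Joint Conference on Neural Networks*, pp. I-613–I-617, 1989.

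[19] M.-X. Wang and Y. Qu, "Approximation Capabilities of Neural Networks on Unbounded Domains," arXiv:1910.09293, 2019.

[20] Y. Wang, "Sharp Approximation Rates for Shallow ReLU Neural Networks on Critical Besov Classes," arXiv:2609.06418, 2026.
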